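# Kolmogorov's Superposition Theorem With One Inner Function for All Dissociated Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We study representations $f(x_1,\dots,x_n)=\sum_{q=0}^{m-1}\Phi_q[\sum_{p=1}^n\lambda_p\psi(x_p+qe)]$ of continuous functions on the unit cube, with $n\ge2$ and continuous $\Phi_q$. We construct one continuous increasing function $\psi$ that is independent of $n$, of the weights $\lambda_p$, and of the shift $e$. Suppose that the weights are dissociated, that is, their $2^n$ subset sums are distinct. Then every $f$ is represented with the minimal number $m=2n+1$ of terms for all shifts outside a weight-dependent set of Hausdorff dimension zero. It is represented with $m=3n+1$ for all $|e|>1$, and with $m=2n^2+2n+1$ for all $e\ne0$. The condition on the weights is necessary, and no such $\psi$ is absolutely continuous on $[0,1]$. For dissociated weights and nonexceptional shifts, $2d+1$ terms suffice on almost every translate of a compact set of packing dimension less than $d+1$. The functions $\psi$ and $\Phi_q$ are uniform limits of finite sums built from a fixed continuous ramp $\sigma$.*

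**Keywords**—Kolmogorov superpositions, Universal inner function, Dissociated weights, Stability of representations, Packing dimension.

## 1. INTRODUCTION

We write $\mathcal R$ for the real line, $\mathcal E=[0,1]$, and $\|\cdot\|$ for the supremum norm. A *ramp* is any continuous function $\sigma:\mathcal R\to\mathcal E$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. A vector $\lambda\in\mathcal R^n$ is *dissociated* if $\lambda\cdot\kappa\ne0$ for every nonzero $\kappa\in\{-1,0,1\}^n$, or equivalently if its subset sums are distinct. Integrally independent numbers are dissociated, and so are the numbers $\lambda_p=2^{-p}$.

Sprecher's form of the theorem of Kolmogorov (1957) concerns representations

$$
f(x)=\sum_{q=0}^{m-1}\Phi_q(\xi_q(x)),\qquad \xi_q(x)=\sum_{p=1}^n\lambda_p\psi(x_p+qe). \tag{1}
$$

For given $\psi,\lambda,e$, we say that *$m$ terms suffice* on a compact set $K\subset\mathcal R^n$ if every continuous $f:K\to\mathcal R$ has such a representation with continuous $\Phi_q:\mathcal R\to\mathcal R$. When $K$ is not mentioned, it is $\mathcal E^n$.

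Building on Sprecher (1993), Katsuura and Sprecher (1994) showed that $2n+1$ terms suffice with one $\psi$ for all $n$, and obtained $\psi$ and $\Phi_q$ as limits of sums of ramps. Their $\psi$ is built from a sequence of integrally independent weights, and their shift $e_n=\sum_{r\ge2n+2}1/r!$ is matched to its construction. Here we free $\psi$ from these constants as well.

**THEOREM 1.** *There are a continuous, strictly increasing function $\psi:\mathcal R\to\mathcal R$ and computable rational constants $a_{ki},g_{ki},\varepsilon_k$ such that, for every ramp $\sigma$, the finite sums*

$$
\psi_k(x)=a_{k0}+\sum_{i=1}^{N_k-1}a_{ki}\,\sigma\!\left(\frac{x-g_{ki}}{2\varepsilon_k}+\frac12\right) \tag{2}
$$

*converge uniformly to $\psi$, and such that the following hold for every $n\ge2$ and every dissociated $\lambda\in\mathcal R^n$.*

*(a) There is a set $Z(\lambda)\subset\mathcal R$ of Hausdorff dimension zero such that $2n+1$ terms suffice for every $e\notin Z(\lambda)$. This set contains at most $n^2(n+1)$ positive rational multiples of any given positive number. If $\lambda$ is rational, it contains no nonzero rational number.*

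*(b) For every $e\ne0$, $m$ terms suffice with*

$$
m=\min\{(3+\lfloor1/|e|\rfloor)n+1,\ \ 2n^2+2n+1\}.
$$

*Moreover, every continuous $f$ on $\mathcal E^n$ can be represented using only $2n+1$ of the indices $q=0,\dots,(3+\lfloor1/|e|\rfloor)n$, selected independently of $f$.*

*(c) In each case the outer functions can be chosen with $\|\Phi_q\|\le2\|f\|$, as uniform limits of finite sums*

$$
\Phi_q^r(\xi)=\sum_{s=1}^r\sum_j b^s_{qj}\,\sigma[c^s_{qj}(\xi-z^s_{qj})+1]. \tag{3}
$$

*If $m$ indices are used, then $\|f-\sum_q\Phi_q^r\circ\xi_q\|\le(1-\frac1{2m})^r\|f\|$.*

For instance, $\lambda_p=2^{-p}$ and $e=1/1000$ give $2n+1$ terms in every dimension. By part (b), $3n+1$ terms suffice on the whole open set of dissociated weights and shifts $|e|>1$. These constants can therefore be perturbed without changing $\psi$, provided that the $\Phi_q$ are recomputed. Substituting (2) and (3) in (1) gives approximating networks of the kind studied by Kůrková (1992).

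The same $\psi$ needs fewer terms on sets of lower dimension.

**THEOREM 2.** *Let $\psi$ and $\lambda$ be as in Theorem 1, and let $e\notin Z(\lambda)$. Let $0\le d<n$ be an integer, and let $K\subset\mathcal R^n$ be compact with packing dimension less than $d+1$. Then $2d+1$ terms suffice on $K+w$ for Lebesgue almost every $w\in\mathcal R^n$.*

Sternfeld (1985) proved that on a compact metric space of topological dimension $d\ge2$, no $2d$ fixed continuous inner functions represent all continuous functions. Thus $2n+1$ is minimal in Theorem 1, and $2d+1$ is minimal in Theorem 2 for smooth $d$-dimensional submanifolds with $d\ge2$. The next result shows that the hypotheses on $\lambda$ and $e$ in part (b) are necessary. It also shows that the Lipschitz regularity which Fridman (1967) obtained for Kolmogorov's inner functions is unavailable once the shift is free.

**THEOREM 3.** *Let $\psi:\mathcal R\to\mathcal R$ be any continuous function, and let $n\ge2$.*

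*(a) If $\lambda$ is not dissociated, or if $e=0$, then no number of terms suffices.*

*(b) If $\psi$ is absolutely continuous on some open subinterval of $\mathcal E$, then for all $\lambda$ and $m$ there is an $e_0>0$ such that $m$ terms do not suffice when $|e|<e_0$.*

In earlier versions of the theorem, the inner functions are fitted to the weights. This is the case in Lorentz (1962) and Sprecher (1965), and in the category proofs of Hedberg (1971) and Kahane (1975). It is also the case in the construction of Sprecher (1996), as corrected by Köppen (2002) and Braun and Griebel (2009).

The closest result known to us is that of Dzhenzher and Freedman (2025). Their inner functions withstand a prescribed *countable* family of homeomorphisms of the hidden layer, the outer function being chosen anew for each. Dzhenzher (2026a, 2026b) treats translations added after the inner summation, in an approximate or almost-everywhere sense. We know of no published version in which one inner function serves an open set of weights.

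The main new ingredient is Lemma 2. Classical proofs arrange that $\xi_q$ has separated values on distinct small cubes. We allow coincidences, and show that for any dissociated weights all of them disappear when at most $n-1$ intervals are deleted. We do not know whether some $\psi$ has $Z(\lambda)=\{0\}$ for all dissociated $\lambda$, and we do not claim that the value of $m$ in part (b) is minimal.

## 2. THE GENERIC STAIRCASES

Call a point $y\in\mathcal R^N$ with rational coordinates *$k$-generic* if $R(y)\ne0$ for every nonzero polynomial $R$ of total degree at most $k$ whose coefficients are integers of absolute value at most $k$. There are finitely many such polynomials, so this property is decidable and the $k$-generic points are dense. If $M$ is a common denominator of the coordinates, and such an $R$ has degree at most $r$, then

$$
|R(y)|\ge M^{-r}. \tag{4}
$$

The use of step values in general position comes from the category proofs cited above. Avoiding more polynomials at each stage is the standard device for constructing algebraically independent sets (Mycielski, 1964).

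Consider *nodes* $g_0<\dots<g_N$, *heights* $y_1<\dots<y_N$, and a number $\varepsilon>0$ with $2\varepsilon<g_i-g_{i-1}$ for all $i$. The intervals $(g_i-\varepsilon,g_i+\varepsilon)$ are the *gaps*, and the intervals

$$
P_i=[g_{i-1}+\varepsilon,\ g_i-\varepsilon],\qquad 1\le i\le N,
$$

are the *plateaus*. The associated *staircase* is the function

$$
x\mapsto y_1+\sum_{i=1}^{N-1}(y_{i+1}-y_i)\,\sigma\!\left(\frac{x-g_i}{2\varepsilon}+\frac12\right). \tag{5}
$$

It equals $y_i$ on $P_i$, and it is constant on each of $(-\infty,g_0]$ and $[g_N,\infty)$. On $[g_{i-1},g_i]$ it lies between $y_{i-1}$ and $y_{i+1}$, where $y_0=y_1$ and $y_{N+1}=y_N$.

## 3. CONSTRUCTION OF THE INNER FUNCTIONS $\psi_k$ AND $\psi$

Let $\chi_0(x)=\min(1,\max(0,x))$ be the linear ramp, and let $\varepsilon_0=1/2$. Suppose that $k\ge1$ and that $\varepsilon_{k-1}$ and $\chi_{k-1}$ are known. Suppose also that $\chi_{k-1}$ is continuous, nondecreasing, piecewise linear with rational data, and constant on each of $(-\infty,-k]$ and $[k,\infty)$.

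Choose $N=N_k$ and a $k$-generic vector of nodes $g_0<\dots<g_N$ with $g_0\in(-k-1,-k)$, $g_N\in(k,k+1)$, and

$$
g_i-g_{i-1}<1/k,\qquad \chi_{k-1}(g_i)-\chi_{k-1}(g_{i-1})<\varepsilon_{k-1}/8 .
$$

Then choose a $k$-generic vector of heights $y_1<\dots<y_N$ with

$$
|y_i-\chi_{k-1}(g_i)|<\varepsilon_{k-1}/8 .
$$

For large $N$ these inequalities define nonempty open sets, so a search through rational vectors terminates. Let $M_k\ge\max(N_k+1,\,2/\varepsilon_{k-1})$ be a common denominator of the nodes and heights, and put

$$
\varepsilon_k=M_k^{-k-1}. \tag{6}
$$

Then $M_k\ge4$, $\varepsilon_k\le\varepsilon_{k-1}/2$, and $2\varepsilon_k<1/M_k$.

Let $\psi_k$ be the staircase (5) with these data; it has the form (2). Let $\chi_k$ be the same staircase formed with the linear ramp. This completes the inductive step. We denote the set of nodes of level $k$ by $G_k$. The gaps and plateaus of level $k$ cover $[-k,k]$.

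For $x\in[g_{i-1},g_i]$, each of $y_{i-1}$ and $y_{i+1}$ is within $3\varepsilon_{k-1}/8$ of $\chi_{k-1}(x)$. Both $\psi_k$ and $\chi_{k-1}$ are constant on each side of $[g_0,g_N]$. Hence

$$
\|\psi_k-\chi_{k-1}\|\le\varepsilon_{k-1}/2,\qquad \|\chi_k-\chi_{k-1}\|\le\varepsilon_{k-1}/2 .
$$

The $\chi_k$ therefore converge uniformly to a continuous nondecreasing function $\psi$, independent of $\sigma$, and

$$
\|\psi-\chi_k\|\le\varepsilon_k,\qquad \|\psi-\psi_k\|\le2\varepsilon_{k-1}. \tag{7}
$$

Also $\|\chi_k-\chi_0\|\le1/2$, so any two heights differ by at most $2$. For large $k$, a given nondegenerate interval contains two plateaus, between which $\psi$ increases by at least $1/M_k-2\varepsilon_k>0$. Thus $\psi$ is strictly increasing.

The two properties of the construction that we need are proved in Section 5.

**LEMMA 1.** *Let $t,t'>0$ have a rational ratio. For all sufficiently large $k$, if $g,h,g',h'\in G_k$ satisfy*

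$$
|g-h-t|\le4\varepsilon_k,\qquad |g'-h'-t'|\le4\varepsilon_k,
$$

*then $g=g'$, $h=h'$, and $t=t'$.*

**LEMMA 2.** *Let $\lambda\in\mathcal R^n$ be dissociated. For all sufficiently large $k$ there is a set $T_k$ of at most $n-1$ indices such that the heights of level $k$ satisfy*

$$
\Big|\sum_{p=1}^n\lambda_p(y_{u_p}-y_{v_p})\Big|>3\varepsilon_k \tag{8}
$$

*for all distinct $n$-tuples $u,v$ with entries in $\{1,\dots,N_k\}\setminus T_k$.*

**REMARK.** The factorial grid of Katsuura and Sprecher can be used in place of (2). On any interval $[0,L]$, the sums

$$
\psi(0)+\sum_{0\le i\le Lk!}\Big[\psi\Big(\frac{i+1}{k!}\Big)-\psi\Big(\frac i{k!}\Big)\Big]\sigma(k!x-i)
$$

converge uniformly to $\psi$, because on each grid interval they lie between the values of $\psi$ at its endpoints.

## 4. CONSTRUCTION OF THE OUTER FUNCTIONS $\Phi_q$

Fix $n\ge2$ and a dissociated $\lambda$. A common factor of the weights can be absorbed in the outer functions, so we assume that $\sum_p|\lambda_p|=1$. For large $k$, take a set $T_k$ of least cardinality in Lemma 2. Call the plateaus $P_i$ with $i\in T_k$ *deleted*, and let $A_k$ be the union of the other plateaus.

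Given $e$ and a finite set $Q$ of integers, say that $q\in Q$ is *good* for $x\in\mathcal R^n$ at level $k$ if $x_p+qe\in A_k$ for every $p$. Let $\beta_k(x)$ be the number of indices in $Q$ that are not good.

**LEMMA 3.** *Let $K\subset\mathcal R^n$ be compact, and let $Q$ have $m=2\nu+1$ elements. Suppose that along one infinite sequence of levels,*

$$
\limsup_k\beta_k(x)\le\nu\qquad\text{for every }x\in K .
$$

*Then every continuous $f$ on $K$ equals $\sum_{q\in Q}\Phi_q\circ\xi_q$, with continuous functions $\Phi_q$ as in Theorem 1(c).*

The iteration below is Kolmogorov's, and the interpolation by ramps is that of Katsuura and Sprecher. Since the hypothesis is only pointwise, we also average over several levels.

*Proof.* First let $\|f\|\le1$, and fix $k$ and $q$. For each tuple $u$ of undeleted indices, consider the cell

$$
\{x\in K:\ x_p+qe\in P_{u_p}\text{ for all }p\}.
$$

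By (7), $\xi_q$ is within $\varepsilon_k$ of the *center* $\sum_p\lambda_py_{u_p}$ on this cell. List the centers of the nonempty cells as $z_1<z_2<\cdots$. By (8) they are more than $3\varepsilon_k$ apart. Let $f_j$ be a value of $f$ on the cell with center $z_j$, put $f_0=0$, and define

$$
\varphi_{qk}(\xi)=\sum_{j\ge1}(f_j-f_{j-1})\,\sigma\!\left[\frac{\xi-(z_j-\varepsilon_k)}{\varepsilon_k}+1\right].
$$

This function equals $f_j$ on $[z_j-\varepsilon_k,z_j+\varepsilon_k]$. Each of its values is a convex combination of the numbers $f_j$, so $\|\varphi_{qk}\|\le1$.

Let $\omega$ be the modulus of continuity of $f$ in the maximum metric. The quantity $|f(x)-\varphi_{qk}(\xi_q(x))|$ is at most $\omega(1/k)$ if $q$ is good for $x$, and at most $2$ otherwise. Therefore

$$
h_k=f-\frac1m\sum_{q\in Q}\varphi_{qk}\circ\xi_q
\quad\text{satisfies}\quad
|h_k(x)|\le\omega(1/k)+\frac{2\beta_k(x)}m .
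$$

Along the given sequence, the continuous functions $\max(|h_k|-2\nu/m,\,0)$ are uniformly bounded and tend to zero pointwise. By the Riesz representation theorem and dominated convergence, they tend to zero weakly in $C(K)$. By Mazur's theorem, some finite convex combination of them, with coefficients $\rho_k$, has norm at most $1/(2m)$. The functions $\varphi_q=m^{-1}\sum_k\rho_k\varphi_{qk}$ then satisfy

$$
\|\varphi_q\|\le\frac1m,\qquad
\Big\|f-\sum_{q\in Q}\varphi_q\circ\xi_q\Big\|\le\frac{2\nu}m+\frac1{2m}=1-\frac1{2m}=:\theta .
$$

For arbitrary $f$, apply this step, after scaling, to $f$ and then to each successive remainder. Step $s$ gives finite sums of ramps $\varphi_q^s$ with $\|\varphi_q^s\|\le\theta^{s-1}\|f\|/m$, and leaves a remainder of norm at most $\theta^s\|f\|$. The sums $\Phi_q^r=\sum_{s\le r}\varphi_q^s$ have the form (3). They converge uniformly to functions of norm at most $\|f\|/[m(1-\theta)]=2\|f\|$. ∎

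To apply the lemma we first locate the deleted plateaus. Choose an infinite set $\mathcal N$ of levels along which $|T_k|$ is constant and the left endpoints of the deleted plateaus, taken in increasing order, converge in $[-\infty,\infty]$. Let $S$ be the set of finite limits. Then $|S|\le n-1$, and neither $S$ nor $\mathcal N$ depends on $e$. The lengths of the plateaus tend to zero. Hence, for each fixed real $\tau$ and all sufficiently large $k\in\mathcal N$,

$$
\tau\notin A_k\quad\Longrightarrow\quad \tau\in S\ \text{ or }\ \tau\text{ lies in a gap of level }k. \tag{9}
$$

*Proof of Theorem 1(a).* Put $F_k=G_k\cup S$ and

$$
Z_k=\{e:\ |je-(a-a')|\le2\varepsilon_k\text{ for some }a,a'\in F_k\text{ and }j\in\{1,\dots,2n\}\}.
$$

Let $Z(\lambda)$ consist of those $e$ that belong to $Z_k$ for all sufficiently large $k\in\mathcal N$.

If $e\notin Z(\lambda)$, then $e\notin Z_k$ for infinitely many $k\in\mathcal N$. At such a level, at most one of the points $x_p+qe$, $0\le q\le2n$, is within $\varepsilon_k$ of $F_k$, for each $p$. By (9), Lemma 3 applies with $Q=\{0,\dots,2n\}$ and $\nu=n$.

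The set $Z_k$ is a union of at most $2n(M_k+n)^2$ intervals of length at most $4\varepsilon_k$. By (6), $\sum_kM_k^2\varepsilon_k^\alpha<\infty$ for every $\alpha>0$. Every tail of the sequence $Z_k$ covers $Z(\lambda)$, so $Z(\lambda)$ has Hausdorff dimension zero.

Next let $e_1,\dots,e_L$ be distinct positive elements of $Z(\lambda)$ with rational ratios. Put

$$
B=\{je_l:1\le j\le2n,\ 1\le l\le L\},\qquad B'=B\cup(-B)\cup\{0\}.
$$

Fix $k\in\mathcal N$ so large that every $e_l$ lies in $Z_k$, all positive differences of elements of $B'$ exceed $4\varepsilon_k$, and Lemma 1 applies to every pair of these differences. Call $t\in B$ *marked* if $|t-(a-a')|\le2\varepsilon_k$ for some $a,a'\in F_k$; necessarily $a>a'$. There are three possibilities.

1. Both points are in $G_k$. By Lemma 1 this accounts for at most one $t$.
2. Both points are in $S$. This accounts for at most $(n-1)(n-2)/2$ values of $t$.
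3. One point is $s\in S$ and the other is in $G_k$. Then $s+\tau$ is within $2\varepsilon_k$ of $G_k$ for $\tau=t$ or $\tau=-t$. Three such values $\tau_1>\tau_2>\tau_3$ for the same $s$ would put both $\tau_1-\tau_2$ and $\tau_1-\tau_3$ within $4\varepsilon_k$ of $G_k-G_k$, contrary to Lemma 1. This case accounts for at most $2(n-1)$ values of $t$.

Thus at most $n(n+1)/2$ numbers are marked. Each $e_l$ equals $t/j$ with $t$ marked and $1\le j\le2n$, so $L\le n^2(n+1)$.

Finally, let $\lambda$ be rational with common denominator $\ell$. For $u\ne v$, the integer linear form $\ell\sum_p\lambda_p(Y_{u_p}-Y_{v_p})$ is nonzero. Indeed, if $u_p\ne v_p$, the coefficient of $Y_{u_p}$ is $\ell\lambda\cdot\kappa$ for a nonzero $\kappa\in\{-1,0,1\}^n$. Its coefficients are bounded by $\ell$. By (4), for large $k$ the left side of (8) is at least $1/(\ell M_k)>3\varepsilon_k$ for all $u\ne v$. Hence $T_k$ and $S$ are empty.

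If also $e=a/b$ with integers $a\ne0$ and $b>0$, apply (4) to the affine expression $b(g-h)-ja$ in the nodes. For large $k$ it gives $|g-h-je|\ge1/(bM_k)>2\varepsilon_k$ for all $g,h\in G_k$ and $1\le j\le2n$. So $e\notin Z(\lambda)$. ∎

*Proof of Theorem 1(b) and (c).* Let $L=\lfloor1/|e|\rfloor+1$, and consider the windows

$$
W_q=[qe,\ qe+1],\qquad 0\le q\le(L+2)n .
$$

Windows whose indices differ by at least $L$ are at distance at least $L|e|-1>0$. For large $k$, therefore, each gap or plateau meets at most $L$ windows, and all the windows lie in $[-k,k]$.

By Lemma 1, for large $k$ at most one ordered pair $(g,h)$ of nodes has $g-h$ within $2\varepsilon_k$ of one of the numbers $j|e|$, $1\le j\le(L+2)n$. Discard $q$ if $W_q$ meets a deleted plateau or, when this pair exists, the gap around $g$. At most $Ln$ indices are discarded, so we can choose a set $Q_k$ of $2n+1$ remaining indices.

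Let $x\in\mathcal E^n$ and fix $p$. None of the points $x_p+qe$, $q\in Q_k$, lies in a deleted plateau. If two of them lay in gaps, the larger would lie in the gap around $g$, which is excluded. Thus $\beta_k(x)\le n$ for the index set $Q_k$. One set $Q$ occurs as $Q_k$ infinitely often, and Lemma 3 applies to it. This proves the first bound and the assertion about $2n+1$ indices.

For the second bound let $Q=\{0,\dots,2n(n+1)\}$. For fixed $x_p$, the points $x_p+qe$ are distinct, so at most $n-1$ of them belong to $S$. For large $k$ at most two of them lie in gaps. Otherwise two distinct positive multiples of $|e|$, from a fixed finite list, would be within $2\varepsilon_k$ of $G_k-G_k$, contrary to Lemma 1. By (9), Lemma 3 applies along $\mathcal N$ with $\nu=n(n+1)$.

All these representations come from Lemma 3, which gives part (c). ∎

*Proof of Theorem 2.* The packing dimension of $K$ is the infimum, over countable covers of $K$ by bounded sets, of the supremum of their upper box dimensions (Falconer, 2003, Chapter 3). So there are $\alpha<d+1$ and a cover $K\subset\bigcup_jK_j$ such that each $K_j$ is covered by at most $\varepsilon_k^{-\alpha}$ cubes of side $\varepsilon_k$ for all large $k$.

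Let $H_k=\bigcup_{q=0}^{2d}(F_k-qe)$. Fix $j$ and a set $I$ of $d+1$ coordinates. Consider the vectors $(w_p)_{p\in I}$ for which some $x\in K_j$ satisfies

$$
\operatorname{dist}(x_p+w_p,H_k)\le\varepsilon_k\qquad\text{for all }p\in I .
$$

They lie in a union of cubes of total volume at most

$$
\varepsilon_k^{-\alpha}\,[(2d+1)(M_k+n)]^{d+1}(3\varepsilon_k)^{d+1}.
$$

By (6) these volumes have a finite sum. Apply the Borel–Cantelli lemma to each of the countably many pairs $(j,I)$. It follows that, for almost every $w$, each point of $K+w$ has at most $d$ coordinates within $\varepsilon_k$ of $H_k$ for all large $k$.

Now restrict to the levels $k\in\mathcal N$ with $e\notin Z_k$. At these levels each such coordinate is within $\varepsilon_k$ of $F_k-qe$ for only one $q\in\{0,\dots,2d\}$. By (9), Lemma 3 applies on $K+w$ with $\nu=d$. ∎

**REMARK.** Any prescribed countable list of pairs $(\lambda,e)$, with $\lambda$ dissociated and $e\ne0$, can be made nonexceptional. Normalize the weights. At stage $k$, for the first $k$ pairs, also require that the left side of (8) be nonzero for all $u\ne v$, and that $g-h\ne je$ for all nodes $g,h$ and $1\le j\le2n$. This excludes finitely many hyperplanes. Taking $M_k$ large enough then gives $T_k=\varnothing$, hence $S=\varnothing$, and $e\notin Z_k$. In particular, the constants of Katsuura and Sprecher can be included.

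## 5. PROOFS OF THE SUPPORTING LEMMAS AND OF THEOREM 3

*Proof of Lemma 1.* Choose positive integers $a,b$ with $bt=at'$. For large $k$ we have $g>h$, $g'>h'$, $a+b\le k$, and

$$
|b(g-h)-a(g'-h')|\le4(a+b)\varepsilon_k<1/M_k .
$$

Assign a variable $X_g$ to each node $g$. By (4), the form $b(X_g-X_h)-a(X_{g'}-X_{h'})$ must vanish identically. Comparing coefficients gives $g=g'$, $h=h'$, and $a=b$. ∎

*Proof of Lemma 2.* Let $y$ be the vector of heights of level $k$, and let $Y$ be a corresponding vector of variables. To tuples $u\ne v$ associate the column of linear forms

$$
D(Y)=(Y_{u_p}-Y_{v_p})_{p=1}^n .
$$

Call $(u,v)$ a *collision* if $|\lambda\cdot D(y)|\le3\varepsilon_k$. We first show that the following holds once $k$ exceeds a bound depending only on $\lambda$.

(∗) *The span of linearly independent vectors $D_1(y),\dots,D_r(y)$ arising from collisions contains no nonzero $\kappa\in\{-1,0,1\}^n$.*

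This is trivial for $r=0$. Otherwise suppose that $\kappa=\sum_j\rho_jD_j(y)$. The matrix of these columns has entries of absolute value at most $2$. It has a nonzero $r\times r$ minor, which is an integer multiple of $M_k^{-r}$. Cramer's rule gives $|\rho_j|\le n!\,2^nM_k^n$, and so

$$
|\lambda\cdot\kappa|\le3n\cdot n!\,2^nM_k^{\,n-k-1}.
$$

The right side tends to zero, whereas $|\lambda\cdot\kappa|$ has a positive minimum over the nonzero $\kappa\in\{-1,0,1\}^n$. This proves (∗).

Assume also that $k\ge n!\,2^n$, and suppose that no set $T_k$ as in the lemma exists. We choose collisions, with columns $D_1,\dots,D_n$, and indices $i_1,\dots,i_n$ successively. At step $j$ there is a collision $(u,v)$ that uses none of $i_1,\dots,i_{j-1}$. Take $p$ with $u_p\ne v_p$ and set $i_j=u_p$.

The coefficient of $Y_{i_j}$ in $D_j$ is then a vector $\kappa_j\in\{-1,0,1\}^n$ whose $p$th entry is $1$. The variable $Y_{i_j}$ does not occur in $D_{j+1},\dots,D_n$.

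We prove by downward induction that $D_j(y),\dots,D_n(y)$ are linearly independent, starting from the empty family at $j=n+1$. If the claim holds for $j+1$, then by (∗) the columns

$$
\kappa_j,\ D_{j+1}(y),\dots,D_n(y)
$$

are independent. Choose $n-j+1$ rows on which their determinant is nonzero. Let $\Delta(Y)$ be the determinant of $D_j(Y),\dots,D_n(Y)$ on the same rows.

Since $Y_{i_j}$ occurs only in the first column, $\partial\Delta/\partial Y_{i_j}$ at $y$ is the nonzero determinant just chosen. Thus $\Delta$ is a nonzero polynomial. It has degree at most $n$ and integer coefficients bounded by $n!\,2^n$. Because $y$ is $k$-generic, $\Delta(y)\ne0$, and the induction is complete.

It follows that $D_1(y),\dots,D_n(y)$ form a basis of $\mathcal R^n$. This contradicts (∗). ∎

*Proof of Theorem 3(a).* Suppose that $\lambda\cdot\kappa=0$ for a nonzero $\kappa\in\{-1,0,1\}^n$. Put $x_p=\max(\kappa_p,0)$ and $x'_p=\max(-\kappa_p,0)$. Then $x\ne x'$, but for every $q$

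$$
\xi_q(x)-\xi_q(x')=(\lambda\cdot\kappa)[\psi(1+qe)-\psi(qe)]=0 .
$$

If $e=0$, all the $\xi_q$ coincide, and one continuous real function cannot be injective on $\mathcal E^n$. In both cases there are two points that no sum (1) distinguishes. ∎

The first argument also applies when $\psi(\cdot+qe)$ is replaced by an arbitrary function $\phi_q$. Pairwise distinct positive weights, the hypothesis stated in the preprint version of Laczkovich (2021, Theorem 1.1), are therefore not enough: $\lambda=(1,2,3)$ fails.

The last proof is a variant of the obstruction to smooth inner functions found by Vitushkin and Henkin (1967); see also Kaufman (1974).

*Proof of Theorem 3(b).* By part (a) we may assume that $\lambda_1\ne0$. Let $\psi$ be absolutely continuous on an open interval $J\subset(0,1)$. If $\psi$ is constant on $J$, then for small $|e|$ the functions $\xi_0,\dots,\xi_{m-1}$ are all constant on one small cube, and we are done.

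Otherwise the Lebesgue points of $\psi'$ in $J$ at which $\psi'\ne0$ form a set of positive measure. By continuity of translation in $L^1$, for every sufficiently small $|e|$ there is an $a$ such that all the points $a+qe$, $0\le q<m$, belong to this set. Fix such $e$ and $a$.

Take a nonzero smooth function $H$ with compact support in $(-1,1)^2$, and put $h=\lambda_2\partial_1H-\lambda_1\partial_2H$. Then $h\not\equiv0$. For small $r>0$ and $u\in[-1,1]^2$, let

$$
\eta_q(u)=\xi_q(a+ru_1,\ a+ru_2,\ 0,\dots,0).
$$

Let $\Phi$ be bounded and continuous, with primitive $\Theta$. The function $\Theta\circ\eta_q$ is absolutely continuous in each variable, and integration by parts gives

$$
\int\partial_2(\Theta\circ\eta_q)\,\partial_1H\,du=\int\partial_1(\Theta\circ\eta_q)\,\partial_2H\,du .
$$

Equivalently,

$$
\int\Phi(\eta_q)\,[\lambda_2\psi'(a+qe+ru_2)\,\partial_1H-\lambda_1\psi'(a+qe+ru_1)\,\partial_2H]\,du=0 .
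$$

As $r\to0$, the bracket tends in $L^1$ to $\psi'(a+qe)\,h$. Since $\psi'(a+qe)\ne0$, there are numbers $\delta(r)\to0$, independent of $\Phi$, with

$$
\Big|\int\Phi(\eta_q)\,h\,du\Big|\le\delta(r)\|\Phi\|,\qquad 0\le q<m. \tag{10}
$$

Suppose that $m$ terms suffice. The ranges of the $\xi_q$ are compact, so the outer functions can be taken bounded. The open mapping theorem then gives a constant $C$ such that every $f$ has a representation with $\|\Phi_q\|\le C\|f\|$. Apply this to $f(x)=h((x_1-a)/r,(x_2-a)/r)$. By (10),

$$
\int h^2\,du=\sum_{q=0}^{m-1}\int\Phi_q(\eta_q)\,h\,du\le mC\|h\|\,\delta(r).
$$

Letting $r\to0$ gives a contradiction. ∎

## REFERENCES

Braun, J., & Griebel, M. (2009). On a constructive proof of Kolmogorov's superposition theorem. *Constructive Approximation*, **30**, 653–675.

Dzhenzher, S. V. (2026a). Kolmogorov–Arnold against bounded translations. arXiv:2608.30710.

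Dzhenzher, S. V. (2026b). Kolmogorov–Arnold stability under random translations. arXiv:2612.34238.

Dzhenzher, S. V., & Freedman, M. H. (2025). Kolmogorov–Arnold stability. *Advances in Theoretical and Mathematical Physics*, **29**(8), 2285–2303.

Falconer, K. (2003). *Fractal geometry: Mathematical foundations and applications* (2nd ed.). Chichester: Wiley.

Fridman, B. L. (1967). An improvement in the smoothness of the functions in A. N. Kolmogorov's theorem on superpositions. *Doklady Akademii Nauk SSSR*, **177**, 1019–1022.

Hedberg, T. (1971). The Kolmogorov superposition theorem. Appendix II in H. S. Shapiro, *Topics in approximation theory* (Lecture Notes in Mathematics 187, pp. 267–275). Berlin: Springer.

Kahane, J.-P. (1975). Sur le théorème de superposition de Kolmogorov. *Journal of Approximation Theory*, **13**, 229–234.

Katsuura, H., & Sprecher, D. A. (1994). Computational aspects of Kolmogorov's superposition theorem. *Neural Networks*, **7**(3), 455–461.

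Kaufman, R. (1974). Linear superposition of smooth functions. *Proceedings of the American Mathematical Society*, **46**, 360–362.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, **114**, 953–956.

Köppen, M. (2002). On the training of a Kolmogorov network. In *ICANN 2002* (Lecture Notes in Computer Science 2415, pp. 474–479). Berlin: Springer.

Kůrková, V. (1992). Kolmogorov's theorem and multilayer neural networks. *Neural Networks*, **5**, 501–506.

Laczkovich, M. (2021). A superposition theorem of Kolmogorov type for bounded continuous functions. arXiv:2104.13696.

Lorentz, G. G. (1962). Metric entropy, widths, and superpositions of functions. *American Mathematical Monthly*, **69**, 469–485.

Mycielski, J. (1964). Independent sets in topological algebras. *Fundamenta Mathematicae*, **55**, 139–147.

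Sprecher, D. A. (1965). On the structure of continuous functions of several variables. *Transactions of the American Mathematical Society*, **115**, 340–355.

Sprecher, D. A. (1993). A universal mapping for Kolmogorov's superposition theorem. *Neural Networks*, **6**, 1089–1093.

Sprecher, D. A. (1996). A numerical implementation of Kolmogorov's superpositions. *Neural Networks*, **9**(5), 765–772.

Sternfeld, Y. (1985). Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel Journal of Mathematics*, **50**, 13–53.

Vitushkin, A. G., & Henkin, G. M. (1967). Linear superpositions of functions. *Russian Mathematical Surveys*, **22**(1), 77–125.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathcal R$, $\mathcal E$ | real line; interval $[0,1]$ |
| $\sigma$ | ramp |
| $\lambda$, $e$ | weight vector; shift |
| $G_k$ | set of nodes of level $k$ |
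| $P_i$, $y_i$ | plateau; its height |
| $M_k$ | common denominator of the nodes and heights of level $k$ |
| $\varepsilon_k$ | half-width $M_k^{-k-1}$ of a gap |
| $T_k$ | indices of the deleted plateaus |
| $A_k$ | union of the undeleted plateaus |
| $S$ | limiting positions of the deleted plateaus |
| $\beta_k(x)$ | number of indices that are not good for $x$ |
| $Z(\lambda)$ | set of exceptional shifts |
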